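# Two Labels per Round Suffice: Minimax Regret for Learning the Invariant Representation under Generalized Online Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In *generalized online label shift* (GOLS), the label distribution changes in every round, and the class-conditional distribution is stable only under an unknown *invariant representation*. Qian et al. (KDD 2025) learn this representation from small labeled batches, reweighting the classifier by each batch's own label histogram. Their analysis treats the histogram as accurate, which it cannot be for a small batch. We ask how well the representation can be learned when no round's label distribution can be estimated.

We answer this question when the invariant representation retains the label information. For $T$ rounds, $m\ge2$ examples per round, $K\ge3$ classes and $N$ candidate representations, the minimax regret of the representation is, up to universal constants and capped at $T$,

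$$\ln N+\frac{\sqrt{KT\ln N}}{m}\ \ \text{(square loss)},\qquad \ln N+\sqrt{\frac{T\ln N}{m}}+\frac{\sqrt{KT\ln N}}{m}\ \ \text{(0-1 loss)}.$$

Both rates are attained with the plug-in objective, even on adversarial streams. Its histogram has to be unsmoothed and to include the label being predicted. One example per round forces linear regret. Without invariance, so does every batch size up to $(\ln K)/7$.

**Keywords:** label shift; invariant representation; incidental parameters; minimax regret

## 1 Introduction

Online label shift describes streams in which class proportions move while the distribution of each class stays fixed [5, 6, 22]. For images and text, the second condition is more plausible for learned features than for raw inputs. GOLS therefore requires it only of an unknown representation [15, 21].

Qian et al. [15] study GOLS with one small labeled batch per round. They reweight an offline classifier by the batch's label histogram, evaluate it on the same batch, and use the resulting loss to update the representation. Their Proposition 1 states that this loss is unbiased, and its proof supposes that the round's classifier has been estimated accurately.

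Small batches do not allow this. With two balanced classes, uninformative features and two examples, the plug-in log loss per example has mean $(\ln 2)/2$, whereas the true risk is $\ln 2$. With many classes, most are absent from any given batch. Earlier rounds cannot supply the missing information, because the label distribution is drawn anew each time.

Each round thus brings $K-1$ new unknowns and only $m$ observations. In such problems, plug-in estimates of a shared parameter are typically inconsistent [14]. General bounds for representation learning likewise keep a per-task error that does not shrink as tasks accumulate [7, 13]. This leads to our question:

> *If no round has enough labels to estimate its own label distribution, can the invariant representation still be learned, and at what rate?*

We show that it can, and that the plug-in objective is already the right tool. The histogram is noisy, and it leaks the label being predicted. At the minimizer of the objective, these two effects cancel exactly.

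**Contribution.** We prove three groups of results.

- **The objective.** The plug-in objective is biased, but the invariant representation minimizes its expectation at every batch size. Every other rule based on the histogram loses this property (Propositions 1 and 2).
- **The minimax rate.** We determine the regret jointly in $T,m,K,N$, with no logarithmic gap (Theorems 1 and 2). Unknown label distributions cost $\sqrt{KT\ln N}/m$. We assume no bound on the scores, the smallest class probability, or the variation of the stream.
- **The role of the assumptions.** Without invariance, no batch size independent of $K$ suffices (Theorem 3). If the candidates are invariant but discard label information, no fixed batch size suffices to choose between them (Proposition 3).

## 2 Related Work

**Online Label Shift.** The regret bounds of [5, 6, 22] concern the classifier when the class-conditionals are fixed. Generalized label shift was introduced in [16] and brought to streams in [15, 21]. The guarantee of [15] is convergence to a stationary point, which does not bound the risk of the learned representation. Tasche studies the two related population models used below: invariant density ratios [17] and factorizable joint shift [18].

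**Learning the Representation from Small Tasks.** The bounds of Baxter [7] and Maurer et al. [13] vanish only if the sample size per task grows. Closest in spirit to our work, Aliakbarpour et al. [1] show that $k+2$ examples per task suffice for $k$-dimensional linear representations with noiseless halfspace classifiers. Their number of tasks scales as $\varepsilon^{-O(k)}$ for error $\varepsilon$. Our classifiers have $K-1$ free parameters and our labels are noisy. Nevertheless, two examples per round and $O(K\varepsilon^{-2}\ln N)$ rounds suffice.

**Incidental Parameters and Contrastive Losses.** Conditional likelihood removes group-specific offsets from logit models [2, 9]. Its classical theory is asymptotic and fixes the model. Theorem 3 shows that, with unrestricted offsets, no method has a guarantee like ours.

The identity in Proposition 1 is known in other forms: as the sampling offset in case-control logistic regression [3], and as the reason that ranking noise-contrastive estimation is consistent [12]. We claim only its application to the objective of [15]. The effect of the number of negative examples on downstream classification is studied in [4]. To our knowledge, none of this work gives the finite-sample minimax rates proved here.

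## 3 Problem Formulation

Let $\mathcal X$ be the input space and $[K]$ the label set. A *representation* is a score map $\phi:\mathcal X\to\mathbb R_{\ge0}^K$. A *head* is a vector $\mathbf w\in\mathbb R_{\ge0}^K$. Together they predict

$$[\mathbf w\circ\phi(x)]_j=\frac{w_j\phi_j(x)}{\sum_k w_k\phi_k(x)},$$

with $0/0=0$ throughout. This is Eq. (3) of [15], with the feature extractor, the offline classifier and the division by the offline prior absorbed into $\phi$.

**(i) Offline Initialization.** The learner receives a class $\mathcal F$ of at most $N$ representations, where $N\ge2$. Our algorithm needs no offline data. Our lower bounds hold even if the offline distribution $\mathcal D_0$ is known exactly.

**(ii) Online Adaptation.** In round $t$, the learner chooses $\phi_t$. Simultaneously, the environment chooses a distribution $\mathcal D_t$, whose label marginal is $\boldsymbol\mu_t$. Both choices may depend on the past. The learner then receives $m$ independent examples $S_t$ from $\mathcal D_t$. We call the stream *stochastic* if the $\mathcal D_t$ are i.i.d., as in [15].

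**Assumption 1 (GOLS with an optimal representation).** *There is $\phi^\star\in\mathcal F$ such that, for all $t\ge0$:*

*(a) the law of $\phi^\star(x)$ given $y=j$ is the same in all rounds with $\mu_{t,j}>0$;*

*(b) $\mathcal D_t(\cdot\mid x)=\boldsymbol\mu_t\circ\phi^\star(x)$ almost surely.*

Both parts follow from Bayes' rule if a feature extractor has invariant class-conditionals, retains all label information in each round, and is followed by the offline Bayes classifier. Retaining the label information is our formalization of the word "optimal" in [15], and it is an addition to their stated assumption. Invariance is what makes the correct head equal to $\boldsymbol\mu_t$. Our upper bounds use it only through (b).

We consider the square loss $\|\mathbf p-\mathbf e_y\|_2^2$ and the 0-1 loss of $\arg\max_j p_j$, with ties broken uniformly. A representation is evaluated with its best head:

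$$R_t(\phi)=\inf_{\mathbf w}\ \mathbb E_{\mathcal D_t}\,\ell(\mathbf w\circ\phi(x),y),\qquad \mathbf{Reg}_T=\mathbb E\sum_{t=1}^T\big(R_t(\phi_t)-R_t(\phi^\star)\big).$$

By (b), $R_t(\phi^\star)$ is the Bayes risk, so every summand is nonnegative.

The goal stated in [15] also charges for estimating the head. For fixed $m$, that charge can be linear in $T$ even when $\phi^\star$ is known: take uninformative features and let $\boldsymbol\mu_t$ be $(1/3,2/3)$ or $(2/3,1/3)$ at random. Our regret isolates the part due to the representation.

## 4 Our Approach

### 4.1 The Plug-in Objective

Let $\widehat{\boldsymbol\mu}_t$ be the label histogram of $S_t$. We use the objective of [15] with log loss and no penalty:

$$\widehat L_t(\phi)=-\sum_{(x,y)\in S_t}\ln\,[\widehat{\boldsymbol\mu}_t\circ\phi(x)]_y. \tag{1}$$

We analyze it by conditioning on $\widehat{\boldsymbol\mu}_t$. Given the histogram, each label in the batch has distribution exactly $\widehat{\boldsymbol\mu}_t$. Thus (1) uses the correct head for a nearby problem, and that problem has the same optimal representation.

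### 4.2 Optimizing the Objective over the Stream

We apply exponential weights with rate $1/2$. Using the square root of a likelihood in this way is standard [8, 23].

> **Algorithm 1: Exponential weights on the plug-in objective**
>
> For $t=1,\dots,T$:
> 1. Draw $\phi_t\in\mathcal F$ with probability proportional to $\exp\big(-\frac12\sum_{s<t}\widehat L_s(\phi)\big)$.
> 2. Receive $S_t$ and form $\widehat L_t$ by (1).

The algorithm has no tuning parameter.

## 5 Theoretical Guarantees

We begin with the property that replaces unbiasedness. All proofs are in Appendix A.

**Proposition 1 (Exactness).** *Under Assumption 1, every example $(x_i,y_i)$ of $S_t$ satisfies*

$$\Pr(y_i=j\mid x_i,\widehat{\boldsymbol\mu}_t)=[\widehat{\boldsymbol\mu}_t\circ\phi^\star(x_i)]_j .$$

*Hence $\phi^\star$ minimizes $\mathbb E\widehat L_t$. The same holds with any proper loss in place of the log loss.*

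**Remark 1.** The gradient of the log loss with respect to $\ln\mathbf w$ is $\mathbf w\circ\phi(x)-\mathbf e_y$. In this parametrization, the per-example gradient penalty of [15] is the square loss. Proposition 1 therefore covers their penalized objective for every penalty weight.

**Proposition 2 (Uniqueness).** *Fix strictly positive class-conditionals $P_1,\dots,P_K$ on a finite set, and let $\phi^\star_j=P_j$. Replace the head in (1) by a function $\boldsymbol\omega(\mathbf n)$ of the label counts, with $\omega_j(\mathbf n)>0$ whenever $n_j>0$. If $\phi^\star$ minimizes the expected objective over all representations for every prior, then $\boldsymbol\omega(\mathbf n)\propto\mathbf n$ for every $\mathbf n$. No leave-one-out rule with positive heads has this minimizing property.*

Our main result is stated in terms of

$$B_{\rm sq}=\ln N+\frac{\sqrt{KT\ln N}}{m},\qquad B_{01}=B_{\rm sq}+\sqrt{\frac{T\ln N}{m}} .$$

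We write $B_\ell$ for the quantity belonging to the loss $\ell$. The constants $c,C>0$ are universal.

**Theorem 1 (Upper Bound).** *Let $m\ge2$. Under Assumption 1, Algorithm 1 satisfies $\mathbf{Reg}_T\le C\min\{T,B_\ell\}$ for both losses.*

For stochastic streams, it is enough to minimize the cumulative objective.

**Corollary 1 (Empirical Minimizer).** *Suppose in addition that the stream is stochastic, and let $\widehat\phi$ minimize $\sum_{t\le T}\widehat L_t$ over $\mathcal F$. With probability at least $1-\delta$, its expected excess risk in a fresh round is at most $CB_\ell/T$, with $N/\delta$ in place of $N$.*

**Theorem 2 (Lower Bound).** *Let $K\ge3$, $N\ge2$ and $m,T\ge1$, and fix either loss. There is a class of at most $N$ representations for which every learner has*

$$\mathbf{Reg}_T\ge c\min\{T,B_\ell\}$$

*on some stochastic stream satisfying Assumption 1. The learner may output representations outside the class. Likewise, every estimator based on $T$ rounds has expected excess risk at least $c\min\{1,B_\ell/T\}$ on some such stream. If $m=1$, the regret bound improves to $cT$.*

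**Remark 2 (The Price of Unknown Priors).** Under the 0-1 loss, a batch of size $m$ is worth about $\min\{m,m^2/K\}$ ordinary examples. Unknown priors are therefore free, up to constants, once $m\ge K$. Under the square loss, a well-specified finite class normally permits regret $O(\ln N)$. Here the regret grows as $\sqrt T$ for every fixed $m$. The cause is rare classes that are confused with each other but seldom occur in the same batch.

**Remark 3 (Technical Contribution).** Proposition 1 alone gives no rate, for two reasons. The $m$ terms of (1) are dependent, and a batch compares scores only among the labels it contains. Lemma 1 bounds the dependent product through a least-squares residual. Lemma 2, the main step, shows that if this residual is usually small, then one head works for the whole distribution. Its counting of conflicting pairs is related to the birthday argument in monotonicity testing [11]. Here the conflicts have real weights, which depend on the rest of the batch.

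**Remark 4 (Infinite Classes).** Suppose $N$ positive representations cover the class within $1/(mT)$ in the supremum norm of $\ln\phi$. Running Algorithm 1 on the cover gives Theorem 1 unchanged. For a bounded family with $n$ parameters and Lipschitz log-scores, $\ln N$ is $n$ times a logarithmic factor.

We finally examine the two ingredients of Assumption 1. First, keep a shared representation that is optimal in every round, but drop the link between its head and the label distribution.

**Theorem 3 (Optimality without Invariance).** *Assume only that $\mathcal D_t(\cdot\mid x)=\mathbf w_t\circ\phi^\star(x)$ for some heads $\mathbf w_t$. If $1\le m\le(\ln K)/7$, then for every $T$ there is a class of two representations for which every learner has $\mathbf{Reg}_T\ge T/256$ on some stochastic stream. This holds for either loss, even for learners that leave the class.*

Second, keep invariance but allow the candidates to discard label information.

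**Proposition 3 (Invariance without Optimality).** *For $K=2$ and every $m$, there are two invariant representations and a constant $c_m>0$ with the following property. Every learner that chooses between them has 0-1 regret at least $c_mT$ against the better one on some stochastic stream.*

## 6 Conclusion

We determined the minimax regret for learning an invariant, optimal representation from small batches. Two labels per round suffice for any number of classes, and the plug-in objective attains the optimal rate.

These results are statistical. We do not claim that the objective can be minimized efficiently over deep networks. We also leave open whether the order $\ln K$ in Theorem 3 is tight, and what happens there with bounded log-scores, since our construction uses log-scores of order $m^2T$.

## A Proofs

When working within one round, we drop the index $t$ and ignore classes of prior zero. Define the measure $\nu(dx)=\mathcal D(dx)/\langle\boldsymbol\mu,\phi^\star(x)\rangle$. Assumption 1(b) gives

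$$\mathcal D(dx\mid y)=\phi^\star_y(x)\,\nu(dx),\qquad\text{so}\qquad \int\phi_y^\star\,d\nu=1. \tag{2}$$

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By exchangeability, $\Pr(y_i=j\mid\widehat{\boldsymbol\mu})=\widehat\mu_j$. Given all the labels, $x_i$ has density $\phi^\star_{y_i}$ with respect to $\nu$. Bayes' rule gives the identity. A proper loss is minimized in conditional expectation by the true conditional law. □

*Proof of Proposition 2.* Conditional on the counts $\mathbf n$, the expected objective does not depend on the prior. Its derivative in $\ln\phi_j(x)$ at $\phi^\star$ is

$$g_{\mathbf n}(x,j)=-n_jP_j(x)+\sum_k n_kP_k(x)\,[\boldsymbol\omega(\mathbf n)\circ\phi^\star(x)]_j .$$

Minimality requires $\sum_{\mathbf n}\Pr_{\boldsymbol\mu}(\mathbf n)\,g_{\mathbf n}(x,j)=0$ for every $\boldsymbol\mu$. The multinomial probabilities are linearly independent functions of $\boldsymbol\mu$, so every $g_{\mathbf n}$ vanishes. This says that

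$$\omega_j(\mathbf n)=n_j\,\frac{\langle\boldsymbol\omega(\mathbf n),P(x)\rangle}{\langle\mathbf n,P(x)\rangle},$$

and hence $\boldsymbol\omega(\mathbf n)\propto\mathbf n$.

For a leave-one-out rule, the head in the $k$-th summand becomes $\boldsymbol\omega(\mathbf n-\mathbf e_k)$. If these heads are positive, then $g_{\mathbf n}(x,j)>0$ whenever $n_j=0$, so the condition fails. □

### A.2 Two Lemmas for a Single Round

Fix any representation $\phi$. Put $a_y=\sqrt{\phi^\star_y}$ and $b_y=\sqrt{\phi_y}$. For the batch labels $y_1,\dots,y_m$, define

$$G=\int\min_{s\in\mathbb R}\sum_{i=1}^m\big(a_{y_i}(x)-s\,b_{y_i}(x)\big)^2\,\nu(dx),\qquad \psi(g)=\frac g{1+g},\qquad J=\mathbb E\,\psi(G).$$

The residual $G$ measures how far $\phi$ is from being proportional to $\phi^\star$ on the labels in the batch.

**Lemma 1.** $\mathbb E\exp\big(-\tfrac12(\widehat L(\phi)-\widehat L(\phi^\star))\big)\le1-J/2$.

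*Proof.* Condition on the labels, and set

$$A=\sum_ia_{y_i}^2,\qquad W=\sum_ib_{y_i}^2,\qquad \gamma=\frac{\sum_ia_{y_i}b_{y_i}}{\sqrt{AW}}\in[0,1].$$

The inputs are now independent. By (2), the conditional expectation is $\prod_i\rho_i$, where $\rho_i=\int a_{y_i}b_{y_i}\sqrt{A/W}\,d\nu$. Since $\rho\le e^{\rho-1}$ and $\int A\,d\nu=m$,

$$\prod_i\rho_i\le\exp\Big(-\int A(1-\gamma)\,d\nu\Big)\le\exp\Big(-\frac12\int A(1-\gamma^2)\,d\nu\Big)=e^{-G/2}.$$

The last equality holds because $A(1-\gamma^2)$ is the minimum in the definition of $G$, including when $W=0$. Finally, $e^{-g/2}\le1/(1+g/2)\le1-\psi(g)/2$. □

**Lemma 2.** *Let $m\ge2$ and $\boldsymbol\eta=\boldsymbol\mu\circ\phi^\star$. There is a head $\mathbf w$ such that*

$$\mathbb E\|\boldsymbol\eta-\mathbf w\circ\phi\|_2^2\le C\Big(J+\frac{\sqrt{KJ}}m\Big),\qquad \mathbb E\|\boldsymbol\eta-\mathbf w\circ\phi\|_1\le C\Big(J+\frac{\sqrt{(m+K)J}}m\Big).$$

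*Proof.* Both left-hand sides are at most 2, so assume $J\le1/512$. We use the following consequence of Cauchy–Schwarz, also in its conditional form. If $0\le X\le G$, then

$$\mathbb E\psi(G)\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}. \tag{3}$$

**(i) Choice of the head.** Let $J_y=\mathbb E[\psi(G)\mid y_1=y]$ and $\mathcal B=\{y:J_y>1/16\}$. Let $n_{\mathcal B}$ count the batch labels in $\mathcal B$, and put $r=\mathbb En_{\mathcal B}=m\mu(\mathcal B)$. By symmetry and Cauchy–Schwarz,

$$r/16\le\mathbb E[n_{\mathcal B}\psi(G)]\le\sqrt{(r+r^2)J}.$$

Thus $r\le256(1+r)J$, which gives $r\le512J$.

Set $\tau=\sqrt{J/K}/m$ and $S=\{y\notin\mathcal B:\mu_y\ge\tau\}$. Take $w_y=\mu_y\mathbf 1\{y\in S\}$. Then

$$\mu(S^c)\le\frac{512J+\sqrt{KJ}}m. \tag{4}$$

If $J=0$, take $\tau=\min_y\mu_y$ instead; (4) still holds.

**(ii) Conflicts between pairs of classes.** Let $Z=\langle\mathbf w,\phi^\star\rangle$ and $Z'=\langle\mathbf w,\phi\rangle$. Put $h_{yj}=(a_yb_j-a_jb_y)^2$ when $y,j\in S$, and $h_{yj}=0$ otherwise. With $W_S=\sum_{i:\,y_i\in S}\phi_{y_i}$, define

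$$q(y,j)=\int\frac{h_{yj}}{\phi_y+\phi_j+mZ'}\,d\nu,\qquad X_{ik}=\int\frac{h_{y_iy_k}}{W_S+mZ'}\,d\nu\quad(i\ne k).$$

We claim that

$$q\le2,\qquad \sum_{i<k}X_{ik}\le G,\qquad X_{ik}\le q(y_i,y_k),\qquad \mathbb E[X_{ik}\mid y_i,y_k]\ge\tfrac12q(y_i,y_k). \tag{5}$$

- The first bound follows from $h_{yj}\le(a_y^2+a_j^2)(\phi_y+\phi_j)$ and (2).
- For the second, drop the labels outside $S$ from the least-squares problem defining $G$. By Lagrange's identity, the remaining minimum is at least $\sum_{i<k}h_{y_iy_k}/W_S$.
- The third uses $W_S\ge\phi_{y_i}+\phi_{y_k}$ when both labels lie in $S$.
- The fourth is Jensen's inequality, since the other labels contribute $(m-2)Z'$ to $W_S$ on average.

**(iii) Each retained class has few conflicts.** Let $\Delta_y=(m-1)\sum_j\mu_jq(y,j)$. Condition on $y_1=y$ and take $X=\sum_{k\ge2}X_{1k}$. By (5), $\Delta_y/2\le\mathbb EX\le\Delta_y$. Moreover, $X$ is at most a sum of independent variables in $[0,2]$ with total mean $\Delta_y$, so $\mathbb EX^2\le\Delta_y^2+2\Delta_y$. Now (3) gives

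$$J_y\ge\frac{\Delta_y}{4(\Delta_y+3)}.$$

For $y\in S$ we have $J_y\le1/16$, hence $\Delta_y\le1$. For $y\notin S$ we have $\Delta_y=0$.

**(iv) The total conflict is small.** Let $U=\sum_{i<k}q(y_i,y_k)$ and $u=\mathbb EU$. Split $\mathbb EU^2$ according to whether two index pairs are disjoint, equal, or share one index. By step (iii),

$$\mathbb EU^2\le u^2+2u+m(m-1)\,\mathbb E[q(y_1,y_2)\Delta_{y_1}]\le u^2+4u.$$

Apply (3) to $X=\sum_{i<k}X_{ik}$, which satisfies $X\le U$ and $\mathbb EX\ge u/2$. We get $J\ge u/(4(u+5))$, so $u\le21J$. Therefore

$$Q:=\sum_{y<j}\mu_y\mu_jq(y,j)=\frac u{m(m-1)}\le\frac{42J}{m^2}. \tag{6}$$

**(v) Reduction to the retained classes.** Let $\mathbf p=\mathbf w\circ\phi^\star$ and $\mathbf p'=\mathbf w\circ\phi$. The measure $Z\nu$ is the part of the input law contributed by labels in $S$. Its mass on $\{Z'=0\}$ is at most

$$\mathbb E\int a_{y_1}^2\mathbf 1\{b_{y_1}=0\}\,d\nu\le\mathbb E\min\{1,G\}\le2J.$$

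Let $\lambda$ be the restriction of $Z\nu$ to $\{Z'>0\}$. The input law equals $\lambda$ plus a measure of mass at most $\mu(S^c)+2J$. Also, $\lambda$-almost everywhere,

$$\|\boldsymbol\eta-\mathbf p\|_2^2\le\|\boldsymbol\eta-\mathbf p\|_1=2\sum_{y\notin S}\eta_y,$$

and the right side has $\lambda$-integral at most $2\mu(S^c)$. By (4), it remains to bound the distances between $\mathbf p$ and $\mathbf p'$ under $\lambda$.

**(vi) The squared distance.** For $y,j\in S$, put

$$e_{yj}=\Big(\sqrt{p_yp'_j}-\sqrt{p_jp'_y}\Big)^2,\qquad \kappa_{yj}=m+\frac{p'_y}{\mu_y}+\frac{p'_j}{\mu_j}.$$

Then $e_{yj}=\mu_y\mu_jh_{yj}/(ZZ')$ and $\kappa_{yj}=(\phi_y+\phi_j+mZ')/Z'$. Consequently $Q=\int\sum_{y<j}e_{yj}/\kappa_{yj}\,d\lambda$. Since $\kappa_{yj}\le m+2/\tau$, (6) yields

$$H:=\int\sum_{y<j}e_{yj}\,d\lambda\le\frac{42J+84\sqrt{KJ}}m. \tag{7}$$

Cauchy–Schwarz and Lagrange's identity give

$$\|\mathbf p-\mathbf p'\|_2^2\le\|\mathbf p-\mathbf p'\|_1^2\le4\Big(1-\Big(\sum_y\sqrt{p_yp'_y}\Big)^2\Big)=4\sum_{y<j}e_{yj}.$$

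Together with (7), this proves the first claim.

**(vii) The $\ell_1$ distance.** At each $x$, let $I=\{y\in S:p_y>p'_y\}$. Then

$$\tfrac12\|\mathbf p-\mathbf p'\|_1=\sum_{y\in I,\,j\in S\setminus I}(p_yp'_j-p_jp'_y)=\sum_{y\in I,\,j\in S\setminus I}\Big(e_{yj}+2\sqrt{e_{yj}\,p_jp'_y}\Big).$$

Because $p'_y\le p_y$ on $I$,

$$\sum_{y\in I,\,j\in S\setminus I}p_jp'_y\kappa_{yj}\le m+\sum_{y\in I}\frac{(p'_y)^2}{\mu_y}+\sum_{j\in S\setminus I}\frac{p_jp'_j}{\mu_j}\le m+\sum_{y\in S}\frac{p_y}{\mu_y}.$$

Since $\int p_y\,d\lambda\le\mu_y$, the last expression has integral at most $m+K$. Cauchy–Schwarz with weights $\kappa_{yj}$ now gives

$$\int\|\mathbf p-\mathbf p'\|_1\,d\lambda\le2H+4\sqrt{(m+K)Q}.$$

Equations (6) and (7) prove the second claim. □

### A.3 Proofs of Theorem 1 and Corollary 1

At a point with posterior $\boldsymbol\eta$, a prediction $\mathbf p$ has excess square loss $\|\boldsymbol\eta-\mathbf p\|_2^2$ and excess 0-1 loss at most $\|\boldsymbol\eta-\mathbf p\|_1$. Lemma 2 therefore bounds $R_t(\phi)-R_t(\phi^\star)$ by an increasing concave function of $J_t(\phi)$, the value of $J$ in round $t$.

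*Proof of Theorem 1.* Define

$$M_t=\frac1{|\mathcal F|}\sum_{\phi\in\mathcal F}\exp\Big(-\frac12\sum_{s\le t}\big(\widehat L_s(\phi)-\widehat L_s(\phi^\star)\big)\Big).$$

The losses of $\phi^\star$ are finite almost surely, so $M_0=1$ and $M_T\ge1/N$. The ratio $M_t/M_{t-1}$ is the average, under the law of $\phi_t$, of the variable in Lemma 1. Conditioning on the past and on $\mathcal D_t$, Jensen's inequality gives

$$\mathbb E\ln(M_t/M_{t-1})\le-\tfrac12\,\mathbb EJ_t(\phi_t).$$

Summing yields $\sum_t\mathbb EJ_t(\phi_t)\le2\ln N$, and hence $\sum_t\mathbb E\sqrt{J_t(\phi_t)}\le\sqrt{2T\ln N}$. Lemma 2 gives $\mathbf{Reg}_T\le CB_\ell$. The bound $2T$ is trivial.

For Remark 4, neither lemma requires $\phi^\star$ to belong to the cover. Its nearest cover element has cumulative objective at most 2 larger, so $M_T\ge1/(eN)$. □

*Proof of Corollary 1.* Let $\bar J(\phi)=\mathbb EJ_t(\phi)$. By independence, Lemma 1 and Markov's inequality,

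$$\Pr\Big(\sum_t\widehat L_t(\phi)\le\sum_t\widehat L_t(\phi^\star)\Big)\le e^{-T\bar J(\phi)/2}.$$

A union bound gives $\bar J(\widehat\phi)\le2\ln(N/\delta)/T$ with probability at least $1-\delta$. Apply Lemma 2 in the fresh round and use concavity. □

### A.4 Proof of Theorem 2

We use two elementary facts here and in A.5.

**Ordering.** Suppose the posterior at $x$ is $(1+\beta)/2$ on a *likely* class $j$ and $(1-\beta)/2$ on a rival class $i$. Say that a head *fits* $x$ if $w_j\phi_j(x)>w_i\phi_i(x)$. If it does not, the conditional excess risk is at least $c_\beta$, where $c_\beta=\beta/2$ for the 0-1 loss and $c_\beta=\beta^2/2$ for the square loss.

Now take two points $x,x'$ and two scenarios. In the first, $j$ is likely at $x$ and $i$ is likely at $x'$. In the second, the roles are reversed. Fitting both points in the first scenario forces

$$\phi_j(x)\phi_i(x')>\phi_i(x)\phi_j(x'),$$

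and the second forces the opposite inequality. So for every $\phi$, at least one scenario is *blocked*: no head fits both points.

**Testing.** Suppose two laws are within total variation $1/2$, and $f_+,f_-\ge0$ satisfy $f_++f_-\ge s$. Integrating against the minimum of the two laws gives

$$\mathbb E_+f_++\mathbb E_-f_-\ge s/2. \tag{8}$$

We apply this coordinate by coordinate, as in Assouad's method [20].

**(i) The class.** Let $d=\lfloor\log_2N\rfloor$ and $P=\lfloor(K-1)/2\rfloor\ge K/4$. Use a background class $0$ and pairs of classes $(r,\pm)$ for $r\in[P]$. A leftover class, if there is one, has zero prior and zero score.

Inputs have the form $(k,0)$ or $(k,r,u_+,u_-)$, with $k\in[d]$ and $u_\pm\in\{-1,1\}$. For $\sigma\in\{\pm\}^d$, let $\phi^\sigma(k,0)=\mathbf e_0$. On the other inputs, $\phi^\sigma$ gives score $1\pm\beta u_{\sigma_k}$ to class $(r,\pm)$ and zero to all other classes.

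**(ii) The stream for $\phi^\star=\phi^\sigma$.** The parameters are $\alpha,\beta,\theta,\rho$. Each round draws a uniform index $k$ and is *active* with probability $\rho$. Each pair receives an independent state $s_r$, equal to $0$ with probability $1-\theta$ and to a uniform sign otherwise.

An inactive round contains only the background example $((k,0),0)$. In an active round, each example is background with probability $1-\alpha$. Otherwise it is generated as follows.

1. Draw $r$ uniformly from $[P]$.
2. If $s_r=0$, draw independent uniform signs $y,v$. If $s_r\neq0$, set $y=v=s_r$.
3. Independently, set $z=y$ with probability $(1+\beta)/2$, and $z=-y$ otherwise.
4. Output the label $(r,y)$ and the input $(k,r,u_+,u_-)$ with $u_{\sigma_k}=z$ and $u_{-\sigma_k}=v$.

The law of $z$ given the label never changes. Within a round, $v$ is independent of $(y,z)$ given $r$. Both parts of Assumption 1 follow.

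For $\mathcal D_0$, take $k$ uniform, $\alpha=1/2$, all states zero, and $v=z$. This distribution satisfies Assumption 1 and does not depend on $\sigma$.

**(iii) The risk.** In an active round with index $k$ and $s_r=0$, the points $(k,r,1,-1)$ and $(k,r,-1,1)$ each have mass $\alpha/(4P)$. Their likely labels are opposite, and they are exchanged when $\sigma_k$ is flipped.

Let $f_k^\pm(\phi)$ be the fraction of pairs $r$ that are blocked when $\sigma_k=\pm$. Then $f_k^++f_k^-\ge1$, and the expected excess risk of $\phi$ in a fresh round is at least

$$\frac{\rho(1-\theta)\alpha c_\beta}{4}\cdot\frac1d\sum_kf_k^{\sigma_k}(\phi).$$

Suppose that flipping any one coordinate of $\sigma$ changes the law of $T$ batches by at most $1/2$ in total variation. Average over $\sigma$ and apply (8). Every representation computed from at most $T$ batches then has average excess risk at least

$$\rho(1-\theta)\alpha c_\beta/16. \tag{9}$$

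**(iv) Three choices of parameters.**

*The term $\ln N$.* Take $\alpha=1$, $\beta=1/2$, $\theta=0$ and $\rho=\min\{1,d/(2T)\}$. An active round with index $k$ occurs with probability at most $T\rho/d\le1/2$, which bounds the total variation. Here (9) has order $\min\{1,d/T\}$.

*The term $\sqrt{T\ln N/m}$.* Take $\alpha=\rho=1$, $\theta=0$ and $\beta=\min\{1/2,\sqrt{d/(8mT)}\}$. In a round with index $k$, the two laws of $(y,u_+,u_-)$ are $(1+\beta yu_\pm)/8$. Their $\chi^2$ divergence is at most $4\beta^2$. The KL divergence of the streams is therefore at most $4\beta^2mT/d\le1/2$, and Pinsker's inequality bounds the total variation by $1/2$. For the 0-1 loss, (9) has order $\min\{1,\sqrt{d/(mT)}\}$.

*The term $\sqrt{KT\ln N}/m$.* Take $\rho=1$, $\beta=\theta=1/2$ and $\alpha=\min\{1,\sqrt{Pd/T}/m\}$. Consider a single example from pair $r$, averaged over $s_r$. Given $y$, the signs $z$ and $v$ are independent, and each equals $y$ with probability $3/4$. Its law is thus unchanged when $z$ and $v$ are swapped.

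Different pairs have independent states. Hence, conditional on the pair indices of the examples, a batch depends on $\sigma_k$ only if its index is $k$ and two of its examples come from the same pair. Over $T$ rounds, this has probability at most

$$\frac Td\binom m2\frac{\alpha^2}P\le\frac12 .$$

So (9) has order $\min\{1,\sqrt{Kd/T}/m\}$. When $m=1$, no such collision occurs, and we may take $\alpha=1$.

Choose the construction with the largest bound. This proves the claim for estimators. Summing (9) over rounds, and then choosing the worst $\sigma$, proves the claim for regret. □

### A.5 Proof of Theorem 3

**(i) The construction.** There is a graph on $[K]$ with edge set $E$, $|E|\ge256K$, and no cycle of length at most $m$. This follows from Erdős's deletion argument [10]. With edge probability $600/K$, the expected number of edges is $300(K-1)$, and the expected number of short cycles is at most $600^m\le K$. Delete one edge from each short cycle.

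Inputs are triples $(e,u_+,u_-)\in E\times\mathbb R^2$. For $e=\{i<j\}$ and $\sigma\in\{\pm\}$, let $\phi^\sigma_i=1$ and $\phi^\sigma_j=3^{u_\sigma}$, with all other scores zero.

In scenario $\sigma$, each round draws $\mathbf g$ uniformly from $[0,M]^K$, where $M=4m^2T$, and independent uniform signs $(\xi_e)_{e\in E}$. Write $t_e=g_j-g_i$. An example has a uniform edge $e$, a uniform sign $z$, and

$$u_\sigma=t_e+z,\qquad u_{-\sigma}=t_e+z+2\xi_e .$$

Its label is $j$ or $i$, with odds $3^z$ in favor of $j$. The head $w_k=3^{-g_k}$ makes $\phi^\sigma$ Bayes optimal. For $\mathcal D_0$, take $u_+=u_-=z$ in both scenarios.

**(ii) The scenarios are hard to distinguish.** Condition on the edges, the signs $z$ and the labels in a batch. Their law is the same in both scenarios, and they are independent of $(\mathbf g,\xi)$.

The sampled edges form a forest. Rooting each tree gives a vector $\mathbf h$, depending on $\xi$, with $h_j-h_i=2\xi_e$ on every sampled edge and $\|\mathbf h\|_1\le2m^2$. Scenario $+$ with $(\mathbf g,\xi)$ produces the same batch as scenario $-$ with $(\mathbf g+\mathbf h,-\xi)$.

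Shifting $\mathbf g$ by $\mathbf h$ changes its law by at most $2m^2/M$ in total variation. The laws of the two streams are therefore within $1/2$.

**(iii) No representation serves both.** Fix any $\phi$ and $\mathbf g$. For each edge, consider the points

$$(e,t_e+1,t_e-1)\qquad\text{and}\qquad(e,t_e-1,t_e+1).$$

They have opposite likely labels, with $\beta=1/2$, and these labels are exchanged between the scenarios. If $E_\sigma$ is the set of edges blocked in scenario $\sigma$, then $|E_+|+|E_-|\ge|E|$.

In either scenario, the fair sign $\xi_e$ selects exactly one of the two points to be present, with mass $1/(2|E|)$. For a fixed head, the number of present points that it fails to fit is thus a sum of $|E|$ independent indicators, with mean at least $|E_\sigma|/2$.

Fitting a point is a homogeneous linear inequality in $\mathbf w\in\mathbb R^K$. By Sauer's lemma, the heads induce at most $(2\mathrm e|E|/K)^K$ patterns on the $2|E|$ points. By Hoeffding's maximal inequality, the expected minimum number of failures over all heads is at least

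$$\frac{|E_\sigma|}2-\sqrt{\frac{|E|K}2\ln\frac{2\mathrm e|E|}K}.$$

Since $|E|\ge256K$, these two bounds sum to at least $|E|/4$. Each failure costs at least $1/(16|E|)$ under either loss. After averaging over $\mathbf g$, the expected excess risks of $\phi$ in the two scenarios sum to at least $1/64$.

By (8), the learner's expected excess risks sum to at least $1/128$ in every round. One scenario therefore has regret at least $T/256$. □

### A.6 Proof of Proposition 3

We use moment matching, as in lower bounds for binomial mixtures [19]. Let $x=(z_+,z_-)\in\{0,1\}^2$. Under class 1, $z_+$ is a fair bit and $z_-=0$. Under class 2, $z_-$ is a fair bit and $z_+=0$. Let $\phi^\pm$ be the vector of class likelihoods of $z_\pm$. Both representations are invariant.

If class 1 has prior $\mu$, their 0-1 risks differ by

$$f(\mu)=\min\{\mu/2,\,1-\mu\}-\min\{\mu,\,(1-\mu)/2\}.$$

This function satisfies $f(1-\mu)=-f(\mu)$ and is not a polynomial. Some divided difference of order $m+1$ is therefore nonzero. It defines a finitely supported signed measure that annihilates polynomials of degree at most $m$ and, after a change of sign if necessary, gives $f$ a positive integral.

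Subtract from this measure its reflection about $1/2$. The positive and negative parts of the result, once normalized, are mirror-image laws $\Pi$ and $\bar\Pi$. They have the same first $m$ moments, and

$$\mathbb E_\Pi f=-\mathbb E_{\bar\Pi}f=:2c_m>0.$$

The probability of any batch is a polynomial of degree at most $m$ in $\mu$. Drawing the priors from $\Pi$ or from $\bar\Pi$ thus gives identically distributed data. The better representation differs between the two streams, and each wrong choice costs $2c_m$ in expectation. The two regrets sum to $2c_mT$, so one of them is at least $c_mT$. □
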